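# Analog Consensus Optimization in Presence of Node Error: Linear Convergence Is Possible Exactly on Non-Bipartite Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributed ADMM stalls short of the optimum under persistent node error, that is, an additive error that is the same at all neighbors of the transmitting node. We determine when this can be repaired without digital coding or additional power, even if no node observes its own error. We take smooth, strongly convex objectives with private Gaussian linear terms, and Gaussian errors. We consider all *analog* algorithms, whose messages have bounded power and bounded mean-square sensitivity to the data and errors. These include all power-limited linear algorithms. We prove that linear convergence to the exact minimizer is possible on a connected network if and only if it is not bipartite. On bipartite networks, the best mean squared error after $k$ iterations has order $1/k$. In general, the best convergence exponent lies between $\frac1{40}\tau\ln(1+\rho)$ and $\tau\ln(1+\rho)$, where $\rho$ is the signal-to-noise ratio and $\tau$ is a toughness parameter of the network. Here the algorithm may know the network and the objectives apart from their linear terms. We also give a variant of ADMM in which each node needs only its own objective and a few global constants. It converges linearly on every non-bipartite network, at every $\rho>0$.

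## I. INTRODUCTION

Estimation, learning and control over networks lead to the consensus optimization problem

$$\min_{\mathbf x\in\mathbb R^n}\ \sum_{i=1}^N\big(f_i(\mathbf x)-\langle \mathbf a_i,\mathbf x\rangle\big),\tag{1}$$

in which node $i$ holds the $i$th summand. We display the linear term because it carries the observations in averaging, least squares and logistic regression. The Alternating Direction Method of Multipliers (ADMM) [1] solves (1) by exchanges between neighbors. With exact messages, it converges linearly for smooth, strongly convex objectives [2].

Majzoobi and Lahouti [3] studied ADMM under *node error*: every broadcast is perturbed once, and all neighbors receive the same perturbed vector. Their analysis concerns linear convergence to a neighborhood of the solution. A later paper [4] bounds the steady-state error from both sides, and the lower bound is positive. This leaves open whether the loss belongs to the algorithm or to the error model.

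Two remedies are known. Decreasing step sizes suppress persistent communication noise, but give polynomial rates, both for averaging [5], [6] and for optimization [7]–[9]. Alternatively, a node can send increasingly magnified differences between its state and the copy held by its neighbors. This preserves linear convergence under quantization [10]–[12], as in the feedback scheme of Schalkwijk and Kailath [13]. However, the sender must know exactly what was received, which fails for errors introduced by a converter or an amplifier. For one Gaussian link with noisy feedback, Kim, Lapidoth and Weissman showed that linear schemes achieve no positive communication rate [14].

In this work, we show that for analog algorithms the answer is decided by the network. Under the assumptions of Section II, we prove the following.

- Every analog algorithm, linear or not, has mean squared error at least a constant times $k^{-1}(1+\rho)^{-\tau k}$ (Theorem 1). The parameter $\tau\in[0,1]$ vanishes exactly on bipartite networks.
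- On every non-bipartite network, a variant of ADMM converges linearly to the exact minimizer at fixed power and fixed error variance (Theorem 2).
- The exponent $\tau\ln(1+\rho)$ is attained within a factor of 40, for all networks and all $\rho$, when only the $\mathbf a_i$ are private (Theorem 3).

Thus one triangle anywhere in the network changes the best decay from $1/k$ to geometric. To our knowledge, neither the dichotomy nor the exponent was known. Digitally coded algorithms are not analog, and our lower bounds do not apply to them.

Several ingredients are borrowed. That the receivers of one broadcast share the sender's error is the principle of reference-broadcast clock synchronization [15]. Our ADMM uses the cluster formulation of [16], [17] and the magnification of [10]–[13]. The lower bound uses the product structure of communication protocols [18], with an auxiliary variable in the spirit of Wyner's common information [19].

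## II. PRELIMINARIES

The network is a connected undirected graph $\mathcal G$ on $\mathcal V=\{1,\dots,N\}$, with $N\ge2$. Node $i$ has neighbor set $\mathcal N_i$ and degree $d_i=|\mathcal N_i|$. We allow a loop, $i\in\mathcal N_i$, to model a node that observes its own error, as in [4]. A loop counts as an odd cycle.

Each $f_i$ is $m$-strongly convex with $M$-Lipschitz gradient. Put $F=\sum_i f_i$ and $\mathbf S=\sum_i\mathbf a_i$. The minimizer $\mathbf x^*$ of (1) satisfies $\nabla F(\mathbf x^*)=\mathbf S$.

In iteration $t\ge1$, node $i$ broadcasts $\mathbf s_i^t\in\mathbb R^n$, and every node in $\mathcal N_i$ receives

$$\mathbf y_i^t=\mathbf s_i^t+\mathbf e_i^t.\tag{2}$$

Unless stated otherwise, the $\mathbf a_i\sim\mathcal N(0,\mathbf I)$ and $\mathbf e_i^t\sim\mathcal N(0,\sigma^2\mathbf I)$ are all independent.

An *algorithm* specifies $\mathbf s_i^t$ as a measurable function of $\mathbf a_i$ and the signals received by node $i$ before iteration $t$. The estimate $\mathbf x_i^k$ is any measurable function of $\mathbf a_i$ and the signals received through iteration $k$. These functions may depend on $\mathcal G$ and on all the $f_j$. Performance is measured by

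$$D_k=\max_i\ \tfrac1n\,\mathbb E\|\mathbf x_i^k-\mathbf x^*\|^2 .$$

Each message is ultimately a function of finitely many coordinates of the standard Gaussian vector $\boldsymbol\xi=(\mathbf a,\mathbf e/\sigma)$. We write $\nabla_{\xi}\mathbf s_i^t$ for its Jacobian.

**Definition 1.** An algorithm is *$P$-analog* if every message is a locally Lipschitz function of $\boldsymbol\xi$ and

$$\mathbb E\|\mathbf s_i^t\|^2\le nP,\qquad \mathbb E\|\nabla_\xi\mathbf s_i^t\|_F^2\le nP.\tag{3}$$

Put $\rho=P/\sigma^2$. The *optimal exponent* $\theta$ is the supremum of $\liminf_k(-\frac1k\ln D_k)$ over $P$-analog algorithms.

We call the two quantities in (3) *power* and *sensitivity*. For an affine message, the sensitivity is the trace of its covariance, so the second condition follows from the first. Hence, on quadratic objectives, the class contains all power-limited versions of ADMM, gradient descent and gradient tracking, with any memory and any prescribed gains. The sensitivity condition concerns the closed-loop map, so local gains may grow without bound.

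**Definition 2.** For $\mathcal C\subseteq\mathcal V$, join two nodes whenever both lie in $\mathcal N_i$ for some $i\notin\mathcal C$. Let $q(\mathcal C)$ be the number of resulting connected classes, and set

$$\tau=\min\Big\{\frac{|\mathcal C|}{q(\mathcal C)}:\ q(\mathcal C)\ge2\Big\}.\tag{4}$$

This is an analogue of Chvátal's toughness [20]. Taking $\mathcal C=\mathcal V$ gives $\tau\le1$. For $\mathcal C=\emptyset$, two nodes are in the same class exactly when an even walk joins them. Therefore $\tau=0$ if and only if $\mathcal G$ is bipartite.

Our linearly convergent algorithms use one operation, which we call an *echo*. Fix an integer $R\ge1$. Let node $j$ hold a vector $\mathbf v$, and choose a relay $i\in\mathcal N_j$ and a scale $\gamma>0$.

1. Node $j$ broadcasts $\sqrt P\,\mathbf v/\gamma$ for $R$ iterations.
2. Node $i$ averages these receptions, multiplies by $\alpha=\sqrt{R\rho/(1+R\rho)}$, and broadcasts the result for $R$ iterations.
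3. Each node in $\mathcal N_i$ averages the latter receptions and multiplies by $\gamma/(\alpha\sqrt P)$.

All nodes in $\mathcal N_i$, *including the sender $j$*, obtain the same vector

$$\hat{\mathbf v}=\mathbf v+\gamma\boldsymbol\nu,\qquad \operatorname{Cov}\boldsymbol\nu=\beta^2\mathbf I,\qquad \beta^2=\frac{2R\rho+1}{(R\rho)^2},\tag{5}$$

where $\boldsymbol\nu$ is centered and independent of the past. If $\mathbb E\|\mathbf v\|^2=\mu n\gamma^2$, the powers of the sender and the relay are

$$\mu\,nP\qquad\text{and}\qquad \frac{\mu R\rho+1}{R\rho+1}\,nP.\tag{6}$$

Both are at most $nP$ when $\mu\le1$.

Suppose each node sends at most $L$ echoes and relays at most $L$. Then all these echoes fit in a *frame* of $2LR$ iterations, with sending in the first half and relaying in the second. Their errors are independent.

An echo gives a common value to the neighbors of a node, though not to the node itself. We therefore apply ADMM with the constraints $\mathbf x_j=\mathbf z_i$ for $(j,i)\in\mathcal A=\{(j,i):j\in\mathcal N_i\}$, and let the neighbors of $i$ store $\mathbf z_i$.

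**Algorithm 1 (Echo ADMM)**

Choose $c>0$, $R$ and scales $\gamma_\ell$. Node $j$ stores $\mathbf w_{ji}$ and a copy of $\mathbf z_i$ for each $i\in\mathcal N_j$, all initially zero. In frame $\ell=0,1,\dots$, every node $j$ does the following.

1. Obtain $\mathbf x_j^{(\ell)}$ by solving $\nabla f_j(\mathbf x)-\mathbf a_j+c\sum_{i\in\mathcal N_j}(\mathbf x-2\mathbf z_i+\mathbf w_{ji})=0$.
2. For each $i\in\mathcal N_j$, echo $\mathbf r_{ji}=\mathbf x_j^{(\ell)}-\mathbf z_i$ through $i$ at scale $\gamma_\ell$. Relay the echoes of the neighbors.
3. For each $i\in\mathcal N_j$, add $\hat{\mathbf r}_{ji}$ to $\mathbf w_{ji}$, and add $d_i^{-1}\sum_{j'\in\mathcal N_i}\hat{\mathbf r}_{j'i}$ to $\mathbf z_i$.

All copies of $\mathbf z_i$ remain equal to $d_i^{-1}\sum_{j\in\mathcal N_i}\mathbf w_{ji}$, whatever the errors are.

## III. CONVERGENCE ANALYSIS IN PRESENCE OF NODE ERROR

We first prove the lower bound, then analyze Algorithm 1, and finally match the exponent of the lower bound up to a constant. We use the Gaussian Poincaré inequality [21]: if $\boldsymbol\xi$ is standard Gaussian and $\mathbf s$ is locally Lipschitz and square integrable, then $\operatorname{tr}\operatorname{Cov}\mathbf s(\boldsymbol\xi)\le\mathbb E\|\nabla\mathbf s\|_F^2$.

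**Theorem 1.** Fix $k\ge1$. Suppose the messages of the first $k$ iterations are locally Lipschitz, square-integrable functions of $\boldsymbol\xi$, and that $\frac1k\sum_{t\le k}\mathbb E\|\nabla_\xi\mathbf s_i^t\|_F^2\le nP$ for every $i$. Then

$$D_k\ \ge\ \frac{(1+\rho)^{-\tau k}}{3N^2M^2\,(1+2\rho Nk)}.\tag{7}$$

In particular, (7) holds for every $P$-analog algorithm and every $k$.

*Proof.* Let $\mathcal C$ attain (4), with classes $\mathcal V_1,\dots,\mathcal V_q$, where $q\ge2$. For $i\notin\mathcal C$, the set $\mathcal N_i$ lies in a single class. Put $\mathbf S_l=\sum_{j\in\mathcal V_l}\mathbf a_j$ and $D=N^2M^2D_k$. Since $\nabla F$ is $NM$-Lipschitz,

$$\mathbb E\|\nabla F(\mathbf x_j^k)-\mathbf S\|^2\le nD\qquad\text{for all }j.\tag{8}$$

We construct an auxiliary signal that determines all $q$ class sums accurately, and then bound the information it carries.

*Step 1: splitting the errors.* For $i\notin\mathcal C$, let $\tilde{\mathbf e}_i^t$ be an independent copy of $\mathbf e_i^t$. The vectors $\mathbf e_i^{t,\pm}=(\mathbf e_i^t\pm\tilde{\mathbf e}_i^t)/2$ are independent Gaussians with sum $\mathbf e_i^t$. For $t\le k$, define

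$$\mathbf p_i^t=\begin{cases}\mathbf s_i^t+\mathbf e_i^t,& i\in\mathcal C,\\ \mathbf s_i^t+\mathbf e_i^{t,+},& i\notin\mathcal C.\end{cases}$$

Thus $\mathbf y_i^t=\mathbf p_i^t$ for $i\in\mathcal C$, and $\mathbf y_i^t=\mathbf p_i^t+\mathbf e_i^{t,-}$ otherwise.

Let $W_l$ consist of the $\mathbf a_j$ with $j\in\mathcal V_l$, and of the $\mathbf e_i^{t,-}$ with $t\le k$, $i\notin\mathcal C$ and $\mathcal N_i\subseteq\mathcal V_l$. The $W_l$ are independent. For $j\in\mathcal V_l$, the message $\mathbf s_j^t$ is a function of $(W_l,\mathbf p^{<t})$, and $\mathbf x_j^k$ is a function of $(W_l,\mathbf p)$.

Given all the $W_l$ and $\mathbf p^{<t}$, the vectors $\mathbf p_j^t-\mathbf s_j^t$ are independent, with fixed Gaussian densities $\varphi_j$. If $\phi_l$ is the density of $W_l$, the joint density of $(W_1,\dots,W_q,\mathbf p)$ is therefore

$$\prod_{l=1}^q\Big[\phi_l(W_l)\prod_{j\in\mathcal V_l}\prod_{t\le k}\varphi_j\big(\mathbf p_j^t-\mathbf s_j^t(W_l,\mathbf p^{<t})\big)\Big].$$

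Hence the $W_l$ are also independent given $\mathbf p$.

Fix $l$ and choose $j\notin\mathcal V_l$. Given $\mathbf p$ and all $W_{l'}$ with $l'\ne l$, both $\mathbf x_j^k$ and $\mathbf S-\mathbf S_l$ are fixed, while $\mathbf S_l$ has its conditional law given $\mathbf p$. So (8) implies

$$\mathbb E\|\mathbf S_l-\mathbb E[\mathbf S_l\mid\mathbf p]\|^2\le nD,\qquad l=1,\dots,q.\tag{9}$$

*Step 2: localizing.* Fix $\eta\in(0,1)$. Restrict the errors to the first $k$ iterations and write

$$(\mathbf a,\mathbf e_{\mathcal C}/\sigma)=\sqrt{1-\eta^2}\,\boldsymbol\xi_0+\eta\,\boldsymbol\xi_1,$$

where $\boldsymbol\xi_0$ and $\boldsymbol\xi_1$ are standard Gaussian, independent of each other and of $(\mathbf e_{\mathcal V\setminus\mathcal C},\tilde{\mathbf e})$. Let $Q=(\boldsymbol\xi_0,\mathbf e_{\mathcal V\setminus\mathcal C})$. Given $Q$, the $\mathbf S_l$ are independent Gaussians with covariances $\eta^2|\mathcal V_l|\mathbf I$.

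Write $h$ for differential entropy in nats. Conditioning reduces entropy, and the Gaussian law maximizes it for a given second moment. Thus (9) gives

$$I(\mathbf a;\mathbf p\mid Q)\ \ge\ \sum_{l}\big[h(\mathbf S_l\mid Q)-h(\mathbf S_l\mid\mathbf p)\big]\ \ge\ \frac{nq}2\ln\frac{\eta^2}{D}.\tag{10}$$

*Step 3: bounding the information.* Put $H(v)=\frac n2\ln(2\pi\mathrm e\,v)$ and $P_i^t=\frac1n\mathbb E\|\nabla_\xi\mathbf s_i^t\|_F^2$. The Poincaré inequality in $\boldsymbol\xi_1$ gives

$$\mathbb E\operatorname{tr}\operatorname{Cov}(\mathbf s_i^t\mid Q)\le n\eta^2P_i^t.$$

For $i\in\mathcal C$, given $Q$, the error $\mathbf e_i^t$ is independent of $\mathbf s_i^t$ and has covariance $\eta^2\sigma^2\mathbf I$. For $i\notin\mathcal C$, we have $\mathbf p_i^t=\mathbf s_i^t+\mathbf e_i^t/2+\tilde{\mathbf e}_i^t/2$. Here the middle term is determined by $Q$, and the last is independent of $Q$ and of the entire execution. Consequently,

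$$h(\mathbf p\mid Q)\le\sum_{t\le k}\Big[\sum_{i\in\mathcal C}H(\eta^2\sigma^2+\eta^2P_i^t)+\sum_{i\notin\mathcal C}H(\sigma^2/4+\eta^2P_i^t)\Big].$$

Given $(\mathbf a,Q)$, the signals $\mathbf p_{\mathcal C}^{<t}$ determine all messages through iteration $t$. Applying the chain rule first to $\mathbf p_{\mathcal C}$ and then to the remaining signals gives

$$h(\mathbf p\mid\mathbf a,Q)=k|\mathcal C|\,H(\eta^2\sigma^2)+k(N-|\mathcal C|)\,H(\sigma^2/4).$$

Subtract, using concavity of the logarithm for $i\in\mathcal C$ and $\ln(1+u)\le u$ for $i\notin\mathcal C$:

$$I(\mathbf a;\mathbf p\mid Q)\le\frac{nk}2\Big[|\mathcal C|\ln(1+\rho)+4\eta^2\rho N\Big].\tag{11}$$

Since $q\ge2$, (10) and (11) yield $D\ge\eta^2(1+\rho)^{-\tau k}\exp(-2\eta^2\rho Nk)$. The choice $\eta^2=1/(1+2\rho Nk)$ proves (7). □

We turn to Algorithm 1 on a non-bipartite network. Consider the matrix with entries $\mathbb 1[j\in\mathcal N_i]/\sqrt{d_id_j}$. Its eigenvalue 1 is simple, and the largest modulus $\lambda_*$ of its other eigenvalues is less than 1. Set

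$$g=1-\lambda_*^2,\qquad \frac1\delta=\max\Big\{\frac4g,\ \frac{c\,d_{\max}}m+\frac{M}{c\,g\,d_{\min}}\Big\}.\tag{12}$$

In the Euclidean space $(\mathbb R^n)^{\mathcal A}$, let $\mathcal X$ be the subspace of arrays that depend only on $j$, and $\mathcal Z$ that of arrays that depend only on $i$. Let $\Pi_{\mathcal X}$, $\Pi_{\mathcal Z}$ and $\Pi$ be the orthogonal projections onto $\mathcal X$, $\mathcal Z$ and $\mathcal X+\mathcal Z$.

For an array $\mathbf w$, put $\mathbf z=\Pi_{\mathcal Z}\mathbf w$ and $\boldsymbol\lambda=\mathbf w-\mathbf z$. Let $\mathbf x\in\mathcal X$ be the result of step 1, and put $\mathbf r=\mathbf x-\mathbf z$. An error-free frame is then $T(\mathbf w)=\mathbf w+\mathbf r$. Both $\mathbf x$ and $\mathbf r$ depend on $\mathbf w$ only through $\Pi\mathbf w$, and $T$ maps $\mathcal X+\mathcal Z$ into itself.

**Lemma 1.** Let $\mathcal G$ be non-bipartite. For two points of $\mathcal X+\mathcal Z$, let $\Delta$ denote the difference of corresponding quantities. Then

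$$\|\Delta T(\mathbf w)\|^2\le\|\Delta\mathbf w\|^2-\max\{\delta\|\Delta\mathbf w\|^2,\ \|\Delta\mathbf r\|^2\}.\tag{13}$$

The map $T$ has a unique fixed point $\mathbf w^*$ in $\mathcal X+\mathcal Z$, at which $\mathbf x_j=\mathbf x^*$ for every $j$.

*Proof.* Define $\mathbf u\in\mathcal X$ by $\mathbf u_j=\Delta\nabla f_j(\mathbf x_j)/(cd_j)$, and put $\psi=\langle\Delta\mathbf x,\mathbf u\rangle\ge0$. Step 1 gives

$$\mathbf u+\Pi_{\mathcal X}(\Delta\mathbf r+\Delta\boldsymbol\lambda)=0.\tag{14}$$

Since $\Delta\boldsymbol\lambda\perp\Delta\mathbf z$,

$$\langle\Delta\mathbf w,\Delta\mathbf r\rangle=-\|\Delta\mathbf r\|^2+\langle\Delta\mathbf x,\Delta\mathbf r+\Delta\boldsymbol\lambda\rangle=-\|\Delta\mathbf r\|^2-\psi.$$

Hence

$$\|\Delta T(\mathbf w)\|^2=\|\Delta\mathbf w\|^2-\|\Delta\mathbf r\|^2-2\psi.\tag{15}$$

Strong convexity and cocoercivity of the gradients give, respectively,

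$$\|\Delta\mathbf x\|^2\le\frac{c\,d_{\max}}m\psi,\qquad\|\mathbf u\|^2\le\frac M{c\,d_{\min}}\psi.$$

Because $\Delta\mathbf w\in\mathcal X+\mathcal Z$, we can write $\Delta\boldsymbol\lambda=\mathbf v-\Pi_{\mathcal Z}\mathbf v$, with $\mathbf v\in\mathcal X$ orthogonal to the constant arrays. The projection $\Pi_{\mathcal Z}$ averages over neighborhoods, so $\|\Pi_{\mathcal Z}\mathbf v\|\le\lambda_*\|\mathbf v\|$. Thus $\|\Delta\boldsymbol\lambda\|^2\ge g\|\mathbf v\|^2$. Together with $\|\Delta\boldsymbol\lambda\|^2=\langle\Pi_{\mathcal X}\Delta\boldsymbol\lambda,\mathbf v\rangle$, this gives $g\|\Delta\boldsymbol\lambda\|^2\le\|\Pi_{\mathcal X}\Delta\boldsymbol\lambda\|^2$. By (14) and (12),

$$\begin{aligned}\|\Delta\mathbf w\|^2&=\|\Delta\mathbf z\|^2+\|\Delta\boldsymbol\lambda\|^2\\&\le2\|\Delta\mathbf x\|^2+2\|\Delta\mathbf r\|^2+\frac2g\big(\|\mathbf u\|^2+\|\Delta\mathbf r\|^2\big)\le\frac{\|\Delta\mathbf r\|^2+2\psi}\delta.\end{aligned}$$

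With (15), this proves (13). So $T$ is a contraction on $\mathcal X+\mathcal Z$.

At its fixed point, $\mathbf x=\mathbf z\in\mathcal X\cap\mathcal Z$, which is a constant array because $\lambda_*<1$. Summing step 1 over $j$ and using $\boldsymbol\lambda\perp\mathcal Z$ gives $\nabla F(\mathbf x_j)=\mathbf S$. □

**Theorem 2.** Let $\mathcal G$ be non-bipartite, let $\rho,c>0$, and let $B>0$ satisfy $B^2\ge\mathbb E\|\mathbf w^*\|^2$. Run Algorithm 1 with

$$R=\lceil9/\rho\rceil,\qquad\gamma_\ell^2=\frac{4B^2}{n|\mathcal A|}\Big(1-\frac\delta4\Big)^\ell,$$

so that a frame lasts $2d_{\max}R$ iterations.

(a) Let the data have any law with finite second moment. Let the errors be i.i.d., centered and independent of the data, with covariance $\sigma^2\mathbf I$. Then

$$\mathbb E\sum_j\|\mathbf x_j^{(\ell)}-\mathbf x^*\|^2\le\frac{16B^2}\delta\Big(1-\frac\delta4\Big)^\ell.\tag{16}$$

The message powers are uniformly bounded. For every $L\ge1$, their average over the messages of the first $L$ frames is at most $nP$.

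(b) In the Gaussian model, suppose also that the $f_i$ have Lipschitz Hessians. Then, after a slowdown by a constant factor depending on the problem and the network, the algorithm is $P$-analog and still satisfies (16).

*Proof.* (a) Put $\mathbf d^\ell=\Pi\mathbf w^\ell-\mathbf w^*$. By (5),

$$\mathbf d^{\ell+1}=T(\Pi\mathbf w^\ell)-T(\mathbf w^*)+\gamma_\ell\Pi\boldsymbol\nu^\ell,\tag{17}$$

and $\beta^2\le19/81<1/4$. Define

$$u_\ell=\frac{\mathbb E\|\mathbf d^\ell\|^2}{n|\mathcal A|\gamma_\ell^2},\qquad\mu_\ell=\frac{\mathbb E\|\mathbf r^\ell\|^2}{n|\mathcal A|\gamma_\ell^2}.$$

Bound the maximum in (13) below by the average of its arguments. The residual vanishes at $\mathbf w^*$, and $\boldsymbol\nu^\ell$ is centered and independent of the past. Therefore

$$\Big(1-\frac\delta4\Big)u_{\ell+1}\le\Big(1-\frac\delta2\Big)u_\ell-\frac{\mu_\ell}2+\frac14,\qquad u_0\le\frac14.\tag{18}$$

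Induction gives $u_\ell\le1/\delta$. By (13), $\|\Delta\mathbf r\|\le\|\Delta\mathbf w\|$, and hence $\|\Delta\mathbf x\|\le2\|\Delta\mathbf w\|$. This proves (16) and shows that $\mu_\ell\le1/\delta$.

Summing (18) gives $\sum_{\ell<L}\mu_\ell\le2u_0+L/2\le L$. Both power claims now follow from (6), whose expressions are affine in $\mu$.

(b) Below, $K$ denotes constants independent of $\ell$ and $\boldsymbol\xi$. The inverse of $\nabla f_j+cd_j\mathbf I$ has a bounded, Lipschitz derivative. Hence so does $T$, jointly in $(\mathbf w,\mathbf a)$.

Lemma 1 gives $\|\partial_{\mathbf w}T\|\le\sqrt{1-\delta}$ on $\mathcal X+\mathcal Z$. By the implicit function theorem, $\mathbf w^*(\mathbf a)$ is continuously differentiable with bounded derivative. The derivatives of $T$ at $(\Pi\mathbf w^\ell,\mathbf a)$ and at $(\mathbf w^*,\mathbf a)$ differ by at most $K\|\mathbf d^\ell\|$. The chain rule therefore gives

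$$\big\|\nabla_\xi[T(\Pi\mathbf w^\ell)-T(\mathbf w^*)]\big\|_F\le\sqrt{1-\delta}\,\|\nabla_\xi\mathbf d^\ell\|_F+K\|\mathbf d^\ell\|.$$

Using (17) and $\mathbf r^\ell=T(\Pi\mathbf w^\ell)-T(\mathbf w^*)-\mathbf d^\ell$, we obtain

$$\begin{aligned}\|\nabla_\xi\mathbf d^{\ell+1}\|_F&\le\sqrt{1-\delta}\,\|\nabla_\xi\mathbf d^\ell\|_F+K\|\mathbf d^\ell\|+K\gamma_\ell,\\ \|\nabla_\xi\mathbf r^\ell\|_F&\le2\|\nabla_\xi\mathbf d^\ell\|_F+K\|\mathbf d^\ell\|.\end{aligned}\tag{19}$$

By (a), $\mathbf d^\ell=O(\gamma_\ell)$ in $L^2$. Since $\sqrt{1-\delta}<\gamma_{\ell+1}/\gamma_\ell$, (19) shows that $\nabla_\xi\mathbf r^\ell=O(\gamma_\ell)$ in $L^2$. So, for some integer $J$, every sent or relayed message has power and sensitivity at most $JnP$.

Now replace each transmission of $\mathbf s$ by $J$ transmissions of $\mathbf s/\sqrt J$. The receivers add the $J$ signals and divide by $\sqrt J$, which reproduces the law of (2). The effective errors are obtained from the new ones by a linear map with orthonormal rows. Hence power and sensitivity are both divided by $J$. □

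To approach the exponent in (7), the echoes must be spread evenly over the relays. Let $\mathcal B$ be the bipartite graph with a *relay copy* and a *listener copy* of each node, in which relay $i$ is adjacent to listener $j$ when $j\in\mathcal N_i$. Deleting the relay copies of $\mathcal C$ leaves a graph $\mathcal B-\mathcal C$ with exactly $q(\mathcal C)$ components.

**Lemma 2.** If $\tau>0$ and $b=\lceil1/\tau\rceil$, then $\mathcal B$ has a spanning tree in which every relay has degree at most $b+1$.

*Proof.* This is a standard use of Edmonds' matroid intersection theorem [22]. For two matroids on $E$ with rank functions $\mathrm{rk}_1$ and $\mathrm{rk}_2$, the largest common independent set has size $\min_{E'\subseteq E}[\mathrm{rk}_1(E')+\mathrm{rk}_2(E\setminus E')]$.

Take the graphic matroid of $\mathcal B$ and the partition matroid that allows $b+1$ edges at each relay. Given $E'$, let $\mathcal C$ be the set of relays incident with at least $b+1$ edges of $E\setminus E'$. Let $s$ count the edges of $E\setminus E'$ at the other relays. Then $\mathrm{rk}_2(E\setminus E')=(b+1)|\mathcal C|+s$.

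Moreover, $\mathrm{rk}_1(E')+s$ is at least the graphic rank of $\mathcal B-\mathcal C$, which is $2N-|\mathcal C|-q(\mathcal C)$. So the two ranks sum to at least $2N+b|\mathcal C|-q(\mathcal C)$. By (4), this is at least $2N-1$, the size of a spanning tree. □

**Theorem 3.** In the model of Section II, for every connected $\mathcal G$ and every $\rho>0$,

$$\frac{\tau}{40}\ln(1+\rho)\ \le\ \theta\ \le\ \tau\ln(1+\rho).\tag{20}$$

More precisely, if $\tau>0$ and $R$ is such that $\beta<1$, an algorithm with linear messages attains an exponent of at least

$$\frac{1}{2R(\lceil1/\tau\rceil+1)}\,\ln\frac{(R\rho)^2}{2R\rho+1}.\tag{21}$$

*Proof.* The upper bound follows from Theorem 1. For the lower bound, assume $\tau>0$.

We use *registers*, each with an owner $j$, a relay $i\in\mathcal N_j$, and a target that the owner can compute. Every node of $\mathcal N_i$ holds a copy, initially zero. In each frame, the owner echoes the target minus the register, and all holders add the result. The copies thus stay identical.

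The scale $\gamma$ is the root mean square of this difference per coordinate, which can be computed in advance. If it is zero, the update is skipped. All messages are then linear in $\boldsymbol\xi$ and satisfy (3).

*Collecting the sum.* Root the tree of Lemma 2 at listener 1. Each listener $j\ne1$ has a parent relay and a grandparent listener $\operatorname{up}(j)$. Node $j$ owns a register $\mathbf u_j$, relayed by its parent, with target

$$\mathbf a_j+\sum_{j':\,\operatorname{up}(j')=j}\mathbf u_{j'}.$$

Node $j$ holds every register in this sum, because it is a neighbor of that register's relay. Node 1 defines $\hat{\mathbf S}_1$ by the same formula. Each relay has at most $b$ children.

*Distributing the sum.* Exchanging relay and listener copies is an automorphism of $\mathcal B$. It gives a second spanning tree, in which every listener has degree at most $b+1$. Root this tree at listener 1 as well.

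Each relay $i$ carries a register $\mathbf v_i$, owned by its parent listener $j$, with target $\hat{\mathbf S}_j$. For $j\neq1$, define $\hat{\mathbf S}_j=\mathbf v_{i'}$, where $i'$ is the parent relay of $j$ in this tree.

Every node owns at most $b+1$ registers and relays at most $b+1$. A frame therefore takes $2(b+1)R$ iterations.

*The error.* Order the $2N-1$ registers so that each target involves only data and earlier registers. The ideal value of $\mathbf u_j$ is the sum of the data in its subtree, and that of $\mathbf v_i$ is $\mathbf S$.

Let $\varepsilon_s^\ell$ be the root mean square deviation, per coordinate, of register $s$ from its ideal value after $\ell$ frames. Its target deviates by at most $\sum_{s'<s}\varepsilon_{s'}^\ell$. Its scale is at most this sum plus $\varepsilon_s^\ell$. By (5),

$$\varepsilon_s^{\ell+1}\le\beta\,\varepsilon_s^\ell+(1+\beta)\sum_{s'<s}\varepsilon_{s'}^\ell.$$

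This system is triangular with diagonal $\beta$, so $\varepsilon_s^\ell=O(\ell^{2N}\beta^\ell)$. Node $j$ outputs $(\nabla F)^{-1}(\hat{\mathbf S}_j)$, whose error is at most $\|\hat{\mathbf S}_j-\mathbf S\|/(Nm)$. This proves (21).

Finally, take $R=\lceil8/\rho\rceil$, and note that $2(b+1)\le2/\tau+4\le6/\tau$.

- If $\rho\ge8$, then $R=1$ and $\beta^{-2}\ge8\rho/17\ge\sqrt{1+\rho}$.
- If $\rho<8$, then $\ln\beta^{-2}\ge\ln(64/17)>1.3$ and $R\ln(1+\rho)\le(1+8/\rho)\ln(1+\rho)\le8$. The last inequality follows by comparing the derivatives of $\ln(1+\rho)$ and $8\rho/(8+\rho)$.

In both cases, (21) is at least $\frac{1.3}{48}\tau\ln(1+\rho)$, which proves (20). □

**Corollary 1.** In the model of Section II, for every $P>0$, some $P$-analog algorithm converges linearly in mean square if and only if $\mathcal G$ is not bipartite. If $\mathcal G$ is bipartite, the best attainable $D_k$ is $\Theta(1/k)$, with constants depending on $N,m,M$ and $\rho$.

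*Proof.* By Theorems 1 and 3, only the bound $O(1/k)$ remains. Send partial sums up a spanning tree of $\mathcal G$, and send the result back down. Normalize each of the $2(N-1)$ messages to power $nP$ and repeat it $R$ times. Each hop adds an error whose second moment is $1/(R\rho)$ times that of its input. The estimates of $\mathbf S$, and hence of $\mathbf x^*$, therefore have mean squared error $O(1/R)$. Run this for $R=1,2,4,\dots$ and output the last completed estimate. □

Corollary 1 of [3] concerns errors of constant norm. A similar dichotomy holds for bounded errors, with no statistical assumption. Call an algorithm *$\Lambda$-regular* if, in error-free runs, every message is a $\Lambda$-Lipschitz function of $\mathbf a$ on the ball $\|\mathbf a\|\le1$.

**Corollary 2.** Allow arbitrary errors with $\|\mathbf e_i^t\|\le\sigma_e$.

(a) Let $\mathcal G$ be non-bipartite, and take any $R\ge1$, $\gamma_0>0$ and $\gamma_\ell=\gamma_0(1-\delta/4)^{\ell/2}$. For all data and all such errors, Algorithm 1 has bounded messages and $\|\mathbf x_j^{(\ell)}-\mathbf x^*\|=O(\gamma_\ell)$. If the Hessians are Lipschitz, it is $\Lambda$-regular for some $\Lambda$.

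(b) Let $\mathcal G$ be bipartite. For every $\Lambda$-regular algorithm, there are data with $\|\mathbf a\|\le1$ and admissible errors for which

$$\limsup_{k\to\infty}\ \max_j\|\mathbf x_j^k-\mathbf x^*\|\ge\frac{\min\{1,\sigma_e/\Lambda\}}{2NM}.$$

*Proof.* (a) By (13) and (17), $\|\mathbf d^{\ell+1}\|\le\sqrt{1-\delta}\,\|\mathbf d^\ell\|+K\gamma_\ell$. Hence $\|\mathbf r^\ell\|\le\|\mathbf d^\ell\|=O(\gamma_\ell)$, uniformly over bounded sets of data. This gives the first claim. Regularity follows by applying (19) pointwise.

(b) Let $\mathcal V_1,\mathcal V_2$ be the two sides. Let $\mathbf a'$ vanish except at one node of $\mathcal V_2$, where it has norm $\min\{1,\sigma_e/\Lambda\}$. Denote the error-free messages for data $0$ and $\mathbf a'$ by $\mathbf s$ and $\mathbf s'$. Run the algorithm on $\mathbf a'$ with the admissible errors $\mathbf s'-\mathbf s$ on $\mathcal V_1$ and $\mathbf s-\mathbf s'$ on $\mathcal V_2$.

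By induction on the iteration, the nodes of $\mathcal V_1$ send $\mathbf s$ and are heard as $\mathbf s'$, while those of $\mathcal V_2$ send $\mathbf s'$ and are heard as $\mathbf s$. So the nodes of $\mathcal V_1$ produce the same estimates as in the error-free run on data $0$. The two minimizers are at least $\|\mathbf a'\|/(NM)$ apart. One of the two runs therefore satisfies the bound. □

**Remark 1.** With $c=\sqrt{mM/(g\,d_{\min}d_{\max})}$, the bound (16) decreases by a factor $\epsilon$ in

$$O\Big(d_{\max}\Big(1+\frac1\rho\Big)\Big(\frac1g+\sqrt{\frac{M d_{\max}}{m\,g\,d_{\min}}}\Big)\ln\frac1\epsilon\Big)$$

iterations, under the average power constraint of Theorem 2(a). The error bound in [3] involves the largest eigenvalue of the signless Laplacian. Cancellation depends on the smallest one, which is positive exactly when $g>0$.

**Remark 2.** In Theorem 1, $P$ may depend on the horizon $k$. On a bipartite network, an algorithm with locally Lipschitz, square-integrable messages can therefore converge linearly only if its sensitivity grows exponentially. No choice of step sizes, momentum or nonlinear processing avoids this.

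## IV. NUMERICAL RESULTS

In this Section, we evaluate the bounds on several networks. The numbers come from (20) and (21), not from simulation.

Let $\mathcal G$ be non-bipartite and $\mathcal C\neq\emptyset$. Every component of $\mathcal B-\mathcal C$ has an edge to $\mathcal C$, so $\tau\ge1/d_{\max}$. If $\mathcal G$ is regular, counting edges shows that each component has more listeners than relays. Then $q(\mathcal C)\le|\mathcal C|$, and $\tau=1$. The same conclusion holds if every node has a loop, since every class then meets $\mathcal C$.

For an even ring with one loop, $q(\mathcal C)\le|\mathcal C|+1$, with equality when $\mathcal C$ is the looped node. Hence $\tau=1/2$. For a star with $N\ge4$ and one edge added between two leaves, the hub attains (4), and $\tau=1/(N-2)$.

**Table I.** Bounds on the optimal exponent at $\rho=100$, in nats per iteration.

| Network | $\tau$ | Lower bound (21), $R=1$ | Upper bound (20) |
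|---|---|---|---|
| Any tree, rectangular grid or even ring | 0 | – | 0 |
| Ring, $N=201$ | 1 | 0.97 | 4.62 |
| Ring with one loop, $N=200$ | 1/2 | 0.65 | 2.31 |
| Star plus one edge, $N=200$ | 1/198 | 0.0098 | 0.024 |
| Star with all loops, $N=200$ | 1 | 0.97 | 4.62 |

The table refines the observation in [3, Remark 1] that large degrees may harm accuracy. A large degree alone does not reduce the order of the exponent, since every regular non-bipartite network has $\tau=1$. The loss occurs when a few nodes must relay for many otherwise separate classes.

The constant in the upper bound of (20) cannot be lowered. On a complete graph with all loops, each node can send its normalized estimation residual as in [13]. The conditional variance of each $\mathbf a_i$ then falls by a factor $1+\rho$ per iteration, so $\theta=\ln(1+\rho)$.

## V. CONCLUSIONS

For smooth, strongly convex consensus optimization with Gaussian linear terms and Gaussian node error, analog algorithms can converge linearly exactly when the network has an odd cycle. The optimal exponent is $\tau\ln(1+\rho)$ within a factor of 40, and the optimal decay on bipartite networks is $1/k$. On non-bipartite networks, echoes remove the steady-state error of ADMM, even for arbitrary bounded errors.

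The linear convergence results need the error to be exactly common to all neighbors, so they do not cover independent receiver noise. It remains open to find the exact exponent, and to attain its order when the whole local objective is private.

## REFERENCES

[1] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Foundations and Trends in Machine Learning*, vol. 3, no. 1, 2011.

[2] W. Shi, Q. Ling, K. Yuan, G. Wu, and W. Yin, "On the linear convergence of the ADMM in decentralized consensus optimization," *IEEE Transactions on Signal Processing*, vol. 62, no. 7, 2014.

[3] L. Majzoobi and F. Lahouti, "Analysis of distributed ADMM algorithm for consensus optimization in presence of error," arXiv:1701.03893, 2017.

[4] L. Majzoobi, F. Lahouti, and V. Shah-Mansouri, "Analysis of distributed ADMM algorithm for consensus optimization in presence of node error," arXiv:1901.02436, 2019.

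[5] R. Rajagopal and M. J. Wainwright, "Network-based consensus averaging with general noisy channels," arXiv:0805.0438, 2008.

[6] N. Noorshams and M. J. Wainwright, "Non-asymptotic analysis of an optimal algorithm for network-constrained averaging with noisy links," arXiv:1302.2129, 2013.

[7] R. Saha, S. Rini, M. Rao, and A. Goldsmith, "Decentralized optimization over noisy, rate-constrained networks: Achieving consensus by communicating differences," arXiv:2010.11292, 2020.

[8] N. Michelusi, "Decentralized gradient descent: Bottleneck regimes and budget complexity," arXiv:2607.12172, 2026.

[9] Z. Chen, N. Michelusi, T. Charalambous, and K. Huang, "Distributed consensus, optimization, and learning under communication constraints," arXiv:2611.06524, 2026.

[10] R. Carli, F. Fagnani, P. Frasca, and S. Zampieri, "Efficient quantization for average consensus," arXiv:0903.1337, 2009.

[11] S. Magnússon, H. Shokri-Ghadikolaei, and N. Li, "On maintaining linear convergence of distributed learning and optimization under limited communication," arXiv:1902.11163, 2019.

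[12] N. Michelusi, G. Scutari, and C.-S. Lee, "Finite-bit quantization for distributed algorithms with linear convergence," arXiv:2107.11304, 2021.

[13] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, I: No bandwidth constraint," *IEEE Transactions on Information Theory*, vol. 12, no. 2, 1966.

[14] Y.-H. Kim, A. Lapidoth, and T. Weissman, "The Gaussian channel with noisy feedback," in *IEEE International Symposium on Information Theory*, 2007.

[15] J. Elson, L. Girod, and D. Estrin, "Fine-grained network time synchronization using reference broadcasts," in *Symposium on Operating Systems Design and Implementation*, 2002.

[16] I. D. Schizas, A. Ribeiro, and G. B. Giannakis, "Consensus in ad hoc WSNs with noisy links, Part I: Distributed estimation of deterministic signals," *IEEE Transactions on Signal Processing*, vol. 56, no. 1, 2008.

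[17] F. Iutzeler, P. Bianchi, P. Ciblat, and W. Hachem, "Explicit convergence rate of a distributed alternating direction method of multipliers," *IEEE Transactions on Automatic Control*, vol. 61, no. 4, 2016.

[18] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge University Press, 1997.

[19] A. D. Wyner, "The common information of two dependent random variables," *IEEE Transactions on Information Theory*, vol. 21, no. 2, 1975.

[20] V. Chvátal, "Tough graphs and Hamiltonian circuits," *Discrete Mathematics*, vol. 5, 1973.

[21] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[22] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*. Gordon and Breach, 1970.
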